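# THE FASTEST RATE OF THE MAXIMUM SCORE ESTIMATOR UNDER EXPONENTIAL MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much serial dependence can accelerate the maximum score estimator when the marginal law is held fixed. For every marginal satisfying standard conditions for cube root asymptotics, with bounded regressors of any fixed dimension, we construct a stationary, exponentially β-mixing process under which all maximizers of the score lie within $O_p(\log n/n)$ of the true parameter. No exponentially β-mixing process brings them all within $o_p(\log n/n)$. This lower bound holds for every integer-valued criterion in the cube root class of Seo and Otsu whose true parameter is interior. Faster mixing lowers the best attainable speed, and under finite-range dependence the best exponent is $1/2$. We also construct a single process, with the given marginal and with mixing coefficients eventually below any prescribed positive sequence, for which every probability law is a subsequential limit of the error at the cube root scale.

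## 1. Introduction

Estimators that maximize a count, such as the mode estimator of Chernoff (1964) and the maximum score estimator of Manski (1975), typically converge at the rate $n^{-1/3}$ under independent sampling. Kim and Pollard (1990) showed that this rate balances a quadratic drift against the noise from observations near the discontinuity of the criterion. Faster rates are usually obtained by smoothing the criterion (Horowitz, 1992), or in models whose regression function has a jump (Chan, 1993).

Seo and Otsu (2013) proposed an extension of this theory to stationary observations with exponentially decaying β-mixing coefficients. Their Lemma M, which also appears in Seo and Otsu (2018), is a maximal inequality that yields the rate $O_p(n^{-1/3})$. Their Section 4.1 concludes that the maximum score estimator has the same limit law as under independence. That conclusion would mean that, within their assumptions, the rate can never be improved.

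We show that it can be improved almost to $1/n$, and we find the exact limit. Fix the marginal law, and let $R_n$ be the distance from the true parameter to the farthest maximizer of the score. Theorem 2 gives the following best rates.

| Mixing coefficients | Attained by some process | Impossible |
|---|---|---|
| $\beta_m=O(e^{-\gamma m})$ for some $\gamma>0$ | $O_p(\log n/n)$ | $o_p(\log n/n)$ |
| $\beta_m=O(e^{-\gamma m^\alpha})$ for some $\gamma>0$, with $\alpha>1$ | $O_p(n^{-1}e^{C(\log n)^{1-1/\alpha}})$ | the same with a small enough constant, depending on the process |
| $\beta_m=0$ for large $m$ | $O_p(n^{-1/2})$ | $O_p(n^{-a})$ for any $a>1/2$ |

The construction first cancels the noise by pairing observations with opposite labels. Rare clusters then create narrow peaks in the score, and the peaks are taller the closer they are to the true parameter. The lower bound shows that any very fast example must work in much the same way. The criterion is frozen at each fixed nearby point, so the set of maximizers can move inward only when the maximum increases. A larger maximum needs more observations near the discontinuity, and this costs the factor $\log n$.

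Theorem 3 shows that mixing places no restriction on subsequential limit laws. In particular, Lemma M and the conclusion of Section 4.1 in Seo and Otsu (2013) need a further assumption.

Other effects of dependence on cube root problems are known. Anevski and Hössjer (2006) obtained different limits for monotone estimators under long memory, and Chiang and Rafi (2026) found an additional Gaussian term for maximum score under multiway dependence. Deb and Mukherjee (2024) gave upper bounds for empirical risk minimization under mixing. We know of no earlier result on the best rate that mixing permits.

Our constructions use several classical ideas. The pairing is that of antithetic variates (Hammersley and Morton, 1956), and the clusters are placed by a hard-core thinning in the style of Matérn (1960). Clustering of rare events is familiar from extreme value theory (Leadbetter, 1983). Theorem 3 is in the spirit of Doeblin's (1940) universal laws and Herrndorf's (1983) rapidly mixing counterexamples to the central limit theorem.

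Section 2 proves the lower bound for general integer-valued criteria. Section 3 builds processes with prescribed clusters and a prescribed marginal. Section 4 applies both to the maximum score estimator.

## 2. Lower bounds with dependent observations

Let $\{z_t\}$ take values in a standard Borel space and have marginal $P$. Let $\Theta\subset\mathbb R^d$ be a Borel set with interior point $\theta_0=0$, and let $f_\theta(z)$ be jointly Borel. Suprema and selections below are then universally measurable. Write
$$g_\theta=f_\theta-f_0,\qquad M_n(\theta)=\sum_{t=1}^n g_\theta(z_t),\qquad R_n=\sup\{|\theta|:\theta\text{ maximizes }M_n\}.$$

**Definition (Counting class).** *We call $\{f_\theta\}$ a counting class if, for some $B\ge1$,*

- **(i):** *every $g_\theta$ is integer-valued and $|g_\theta|\le B$;*
- **(ii):** *$|Pg_\theta|\le B|\theta|^2$ for all $\theta$;*
- **(iii):** *$P\{g_\theta\ne g_{\theta'}\text{ for some }\theta\text{ with }|\theta-\theta'|<\varepsilon\}\le B\varepsilon$ for all $\theta'$ and $\varepsilon>0$.*

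Every integer-valued cube root class in the sense of Seo and Otsu (2013), with $\theta_0$ interior, is a counting class. We study $R_n$ because a rate theorem should apply to every choice of maximizer. No lower bound is possible for the most favorable choice, since in one example of Section 4.2 the true parameter is itself a maximizer with probability tending to one.

Throughout this section $\{f_\theta\}$ is a counting class and the data satisfy the dependence condition of Seo and Otsu.

**Assumption D.** *The process $\{z_t\}$ is strictly stationary, and $\beta_m=O(e^{-\gamma m})$ for some $\gamma>0$.*

Here $\beta_m$ is the total variation distance between the joint law of $(z_t)_{t\le0}$ and $(z_t)_{t\ge m}$ and the product of their laws. We use Berbee's (1979) coupling: $k$ stretches of the process at mutual distances at least $q$ can be coupled with independent copies so that they all agree with their copies with probability at least $1-k\beta_q$. Put
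$$q_n=\min\{m\ge1:\beta_m\le n^{-3}\}=O(\log n).$$
The constant $C$ may change from line to line.

Call $z$ *$\delta$-active* if $g_\theta(z)\ne0$ for some $|\theta|\le\delta$. By (iii) this has probability at most $B\delta$. Let $N_n(\delta)$ be the number of $\delta$-active observations among $z_1,\dots,z_n$. Define
$$\sigma^2(\theta)=\sum_{m\in\mathbb Z}\mathrm{Cov}(g_\theta(z_0),g_\theta(z_m)),\qquad \bar\sigma^2(\delta)=\sup_{|\theta|\le\delta}\sigma^2(\theta).$$
With $\beta_0=1$, the covariance at lag $m$ is at most $C\min\{|\theta|,\beta_{|m|}\}$ in absolute value. Hence, for small $\delta$, all $|\theta|\le\delta$ and all $m\geq1$,
$$\bar\sigma^2(\delta)\le C\delta\log(1/\delta),\qquad |EM_m(\theta)^2-m\sigma^2(\theta)|\le C\delta\log^2(1/\delta)+Cm^2\delta^4. \tag{1}$$

Cancellation can make $\sigma^2(\theta)$ far smaller than $Pg_\theta^2$. The first lemma reduces $M_n$ to independent summands without losing this cancellation.

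**Lemma B.** *Fix $b\in(1/2,1)$ and $0<c<b-1/2$, and let $\delta=n^{-b}$. There is an integer $k_0$, depending only on $b$, such that the following holds for large $n$. There are independent integer-valued processes $Y_i$ such that, with probability tending to one, $M_n=\sum_iY_i$ on $\{|\theta|\le\delta\}$. On this ball,*
$$|Y_i(\theta)|\le Bk_0q_n,\qquad \sum_i|EY_i(\theta)|\le n^{-c},\qquad \tfrac12n\sigma^2(\theta)-n^{-c}\le\sum_iEY_i(\theta)^2\le n\sigma^2(\theta)+n^{-c}. \tag{2}$$
*Moreover, for each $\delta'\le\delta$ there are integer-valued variables $U_{ij}$, independent over $i$, with at most $(3n^2)^d$ values of $j$, such that*
$$\max_{|\theta|\le\delta'}\sum_iY_i(\theta)\le\max_j\sum_iU_{ij}.$$
*They satisfy the first two bounds in (2), and $\sum_iEU_{ij}^2\le n\bar\sigma^2(\delta')+n^{-c}$.*

*Proof.* Write $q=q_n$. Split $\{1,\dots,n\}$ into $\lceil\sqrt n\rceil$ consecutive blocks with lengths in $[\sqrt n/2,2\sqrt n]$, and delete the last $q$ indices of each. The probability that some deleted observation is $\delta$-active is at most $C\sqrt n\,q\delta\to0$. Couple the shortened blocks with independent copies. This fails with probability at most $C\sqrt n\beta_q$.

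If a block has more than $k_0q$ active observations, then some residue class modulo $q$ has more than $k_0$. Coupling each class with an independent sequence bounds the probability of this event by
$$q(2B\sqrt n\,\delta)^{k_0+1}+2\sqrt n\beta_q\le3n^{-5/2},$$
provided $(k_0+1)(b-1/2)>3$. Let $Y_i$ be zero if this event occurs for the $i$th copy, and otherwise let $Y_i(\theta)$ be the sum of $g_\theta$ over that copy.

With probability tending to one no block is truncated. Truncation changes the sums of first and second moments by $O(n^{-1})$. Before truncation, (ii) bounds the sum of the absolute means by $Bn\delta^2$. By (1), the sum of the second moments is $n'\sigma^2(\theta)+O(\sqrt n\,\delta\log^2n+n^{3/2}\delta^4)$, where $n'\in[n/2,n]$ is the number of retained indices. All the errors are $o(n^{-c})$, which proves (2).

Finally, take a maximal $n^{-2}$-separated set $\{\theta_j\}$ in the ball of radius $\delta'$, and put
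$$U_{ij}=\max\{Y_i(\theta):|\theta|\le\delta',\ |\theta-\theta_j|<n^{-2}\}.$$
By (iii), $\sum_iP\{U_{ij}\ne Y_i(\theta_j)\}\le B/n$. Replacing $Y_i(\theta_j)$ by $U_{ij}$ therefore changes the moment sums by $O(q^2/n)=o(n^{-c})$. □

The next lemma shows that a rate polynomially faster than $n^{-1/2}$ forces almost complete cancellation at every fixed parameter near zero. It also limits the height of the maximum.

**Lemma F.** *Suppose $R_n=O_p(n^{-a})$, where $1/2<b<a<1$, and let $0<c<b-1/2$. Then, for large $n$,*
$$P\{M_m(\theta)\ne0\}\le n^{-c}\qquad\text{for all }m\le n\text{ and }|\theta|\le n^{-b}. \tag{3}$$
*There is also a constant $C_1$, depending only on $B,d,b,c$, such that*
$$P\Big\{\max_{|\theta|\le n^{-b}}M_n(\theta)\le C_1q_n\Big\}\to1. \tag{4}$$

*Proof.* Fix $a'\in(b,a)$ and put $u_n=\bar\sigma^2(n^{-b})$. With probability tending to one all maximizers have norm at most $n^{-a'}$. Apply Lemma B with $\delta'=n^{-a'}$, then Bernstein's inequality and a union bound over $j$. With probability tending to one,
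$$\max_\Theta M_n\le C\Big(\sqrt{n\bar\sigma^2(n^{-a'})\log n}+\log^2n\Big).$$

Suppose $nu_n\ge\log^4n$, and choose $|\theta|\le n^{-b}$ with $\sigma^2(\theta)\ge u_n/2$. The sum $\sum_iY_i(\theta)$ has mean $o(1)$, variance at least $nu_n/5$, and summands of size $O(\log n)$. By the Berry–Esseen theorem it exceeds $\sqrt{nu_n}/10$ with probability at least $1/4$. We compare this with the preceding bound and include the case $nu_n<\log^4n$. For all large $n$ we obtain
$$u_n\le Cu_{n'}\log n+Cn^{-1}\log^4n,\qquad n'=\lfloor n^{a'/b}\rfloor. \tag{5}$$

Let $\lambda=\liminf_n(-\log u_n)/\log n$. By (1), $\lambda\ge b>0$. If $\lambda<1$, then (5) gives $\lambda\ge\min\{\lambda a'/b,1\}>\lambda$, which is impossible. Thus $\bar\sigma^2(n^{-b})\le n^{-1+o(1)}$.

This argument applies to every $b\in(1/2,a)$. Letting $b\downarrow1/2$ and using the monotonicity of $\bar\sigma^2$, we get $\bar\sigma^2(\delta)\le\delta^{2-o(1)}$ as $\delta\to0$. For the original $b$ it follows that $n\bar\sigma^2(n^{-b})=o(n^{-c})$.

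An integer-valued variable $X$ satisfies $P\{X\ne0\}\le EX^2$. Hence (1) gives (3). In the same way, Lemma B with $\delta'=n^{-b}$ gives $\sum_iP\{U_{ij}\ne0\}\le2n^{-c}$. The probability that, for some $j$, at least $k$ of the $U_{ij}$ are nonzero is therefore at most $(3n^2)^d(2n^{-c})^k$. Taking $k>2d/c$ proves (4) with $C_1=Bk_0k$. □

By (3), an old maximizer keeps its value as new data arrive. It can therefore be displaced only by a higher value.

**Lemma R.** *Assume the conditions of Lemma F. For $m\le n$, let $Z_m$ be the maximum of $M_m$ over $\{|\theta|\le n^{-b}\}$, and let $\tilde R_m$ be the supremum of $|\theta|$ over the points of this ball that attain it. For large $n$ and each pair $m<m'\le n$,*
$$P\big\{Z_{m'}\ge Z_m+\mathbb I\{\tilde R_{m'}<\tilde R_m\}\big\}\ge1-2n^{-c}.$$

*Proof.* Fix $\varepsilon>0$. As a function of $z_1,\dots,z_m$, select $\tilde\theta$ in the ball with $M_m(\tilde\theta)=Z_m$ and $|\tilde\theta|>\tilde R_m-\varepsilon$. Treat the next $q_n$ observations separately, and apply the definition of $\beta_{q_n}$ and (3) to the later ones. This gives
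$$P\{M_{m'}(\tilde\theta)\ne M_m(\tilde\theta)\}\le Bq_nn^{-b}+\beta_{q_n}+n^{-c}\le2n^{-c}.$$
Outside this event $Z_{m'}\ge Z_m$, and equality implies $\tilde R_{m'}>\tilde R_m-\varepsilon$. Since the maxima are integers, letting $\varepsilon\downarrow0$ proves the claim. □

We can now state the main result of this section.

**Theorem 1.** *Let $\{f_\theta\}$ be a counting class and let Assumption D hold.*

- **(a):** *There is $c>0$, depending only on $B$ and $d$, such that every positive nondecreasing sequence $\ell_n$ with $P\{R_n\le\ell_n/n\}\to1$ satisfies*
$$\ell_n\ge c\,q_n\big(n^{c/q_n}-1\big)\qquad\text{for infinitely many }n. \tag{6}$$
*In particular, $R_n$ is not $o_p(\log n/n)$.*
- **(b):** *If $\beta_m=0$ for large $m$, then $R_n$ is not $O_p(n^{-a})$ for any $a>1/2$.*

*Proof.* (a) If $\ell_n>n^{1/10}$ infinitely often, then (6) holds for any $c\le1/10$, because $q(n^{c/q}-1)\le n^c$ for $q\ge1$. Otherwise Lemmas F and R apply with $a=9/10$, $b=3/5$ and exponent $c=1/20$.

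Let $n=2^J$ with $J$ large, and consider the integers $k\in[3J/4,J]$. Put $\delta_k=2\ell_n2^{-k}$, so that $\delta_k\le n^{-b}$. Call $k$ *good* if
$$R_{2^k}<\delta_k\qquad\text{and}\qquad N_m(\delta_k)\le4Bm\delta_k\ \text{ for all }m\ge1.$$
By the maximal ergodic inequality, the second condition fails with probability at most $1/4$. Each $k$ is thus good with probability at least $2/3$. Markov's inequality for the number of bad indices shows that, with probability at least $1/2$, there are at least $J/12$ good ones.

Put $h=(C_1+1)q_n$. By (4) and Lemma R, the following holds with probability tending to one. The integers $Z_{2^k}$ are nondecreasing in $k$ and lie in $[0,h-1]$, and $\tilde R_{2^k}$ is nondecreasing on every interval of indices where $Z_{2^k}$ is constant. Fix an outcome with these properties and with at least $J/12$ good indices.

Let $k$ be good, let $\zeta=Z_{2^k}$, and let $k'$ be the first index in our range with $Z_{2^{k'}}=\zeta$. Then
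$$\tilde R_{2^{k'}}\le\tilde R_{2^k}=R_{2^k}<\delta_k.$$
So at time $2^{k'}$ the value $\zeta$ is attained within distance $\delta_k$ of zero, which gives $\zeta\le BN_{2^{k'}}(\delta_k)$. Also $N_{2^{k'}}(\delta_k)\ge1$. Otherwise $M_{2^{k'}}$ would vanish on the closed ball of radius $\delta_k$, and every point of that ball would attain $\zeta=0$. With $A=16B^2\ell_n$, we conclude that
$$\zeta+1\le2BN_{2^{k'}}(\delta_k)\le A\,2^{-(k-k')}.$$

The pair $(\zeta,k-k')$ determines $k$. Counting the possible pairs gives
$$\frac J{12}\le\sum_{i\ge0}\min\{h,A2^{-i}\}\le6h\log(1+A/h).$$
Hence $A\ge h(n^{1/(72h)}-1)$, which is (6).

If $R_n=o_p(\log n/n)$, one could choose a nondecreasing $\ell_n=o(\log n)$ with $P\{R_n\le\ell_n/n\}\to1$. But the right side of (6) is at least $c^2\log n$.

(b) Suppose $R_n=O_p(n^{-a})$, where we may take $a<1$. Choose $b>1/2$ and $\eta>0$ with $b(1+\eta)<a$, and an integer $i_0$ with $(1+\eta)^{i_0}>4$. Put $n_0=n$ and $n_{i+1}=\lfloor n_i^{1+\eta}\rfloor$. For each fixed $i$, the following statements hold with probability tending to one.

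The maximizers at times $n_i$ and $n_{i+1}$ lie in the ball of radius $n_{i+1}^{-b}$, so Lemma R gives
$$\max M_{n_{i+1}}\ge\max M_{n_i}+\mathbb I\{R_{n_{i+1}}<R_{n_i}\}.$$
Moreover $N_{n_i}(n_i^{-2})=0$, which implies $R_{n_i}\ge n_i^{-2}$. Consequently $R_{n_{i+i_0}}<n_{i+i_0}^{-1/2}<R_{n_i}$.

The maximum therefore increases at least once in every $i_0$ steps. For each fixed $K$ we get $P\{\max M_{n_{Ki_0}}\ge K\}\to1$. Since $q_n$ is bounded, this contradicts (4) when $K$ is large. □

## 3. Dependent observations with a prescribed marginal

To attain these bounds we insert clusters into a sequence without changing its marginal. A *cluster type* $j$ consists of a length $L_j\ge2$, an intensity $\lambda_j$, and a law for an $L_j$-tuple of observations. For a countable family of types, let $P_{ji}$ be the law of the $i$th entry of a type $j$ tuple, and define
$$\bar P=\sum_j\lambda_j\sum_{i=1}^{L_j}P_{ji},\qquad \Lambda(u)=\sum_{j:L_j>u}L_j\lambda_j.$$

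**Lemma D.** *Suppose $\bar P\le P$ and $\Lambda(0)\le1/8$. There is a stationary process with marginal $P$ that consists of disjoint clusters, each occupying consecutive times, and of single observations. Given the positions and types of the clusters, all clusters and singles are independent, the clusters have their prescribed laws, and the singles have law proportional to $P-\bar P$. Furthermore:*

- **(a):** *$\beta_m\le36\Lambda(m/5)$.*
- **(b):** *A type $j$ cluster starts at a given time with probability $\lambda_j$. Clusters of types $j_1,\dots,j_k$ start at $k$ given distinct times with probability at most $\prod_i2\lambda_{j_i}$.*
- **(c):** *The number $T_j$ of type $j$ clusters starting in $[1,n]$ satisfies*
$$E\Big(\frac{T_j}{n\lambda_j}-1\Big)^2\le\frac1{n\lambda_j}+24\Lambda(L_j-1).$$

*Types with equal length and intensity enter the construction symmetrically.*

*Proof.* Independently at each time $t$, propose type $j$ with probability $2\lambda_j$, and otherwise propose nothing. Such a proposal occupies $[t,t+L_j-1]$. It is *blocked* if it overlaps another proposal that is at least as long. The probability $\pi_j$ of not being blocked satisfies
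$$1-\pi_j\le4\Lambda(L_j-1)\le1/2.$$
Accept a proposal if it is not blocked and an independent coin with success probability $1/(2\pi_j)$ succeeds. Accepted proposals are disjoint and have intensity $\lambda_j$. Fill them with independent tuples, and fill the remaining times with independent draws from $(P-\bar P)/(1-\Lambda(0))$. The result is stationary with marginal $P$.

Part (b) follows from the independence of the proposals. Taking the coins into account, two given times both start type $j$ clusters with probability at most $(\lambda_j/\pi_j)^2$. Since $\pi_j^{-2}-1\le6(1-\pi_j)$, this gives (c).

For (a), let $\mathcal E$ be the event that no proposal longer than $m/5$ meets $[0,m]$. Then
$$P(\mathcal E^c)\le\sum_{L_j>m/5}2\lambda_j(L_j+m)\le12\Lambda(m/5).$$
On $\mathcal E$, deleting all proposals that start after $m/2$ does not change $(z_t)_{t\le0}$. Likewise, deleting all that start at or before $m/2$ does not change $(z_t)_{t\ge m}$. The two modified sequences are independent. Comparing their joint law and their two marginal laws with the original ones gives $\beta_m\le3P(\mathcal E^c)$. □

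## 4. Application to the maximum score estimator

4.1. **Setup.** Let $z=(x,y)$ with $x\in\mathbb R^{d+1}$, $d\ge1$, and $y=2\,\mathbb I\{x'\vartheta_0+u\ge0\}-1$, where $|\vartheta_0|=1$. The estimator maximizes $S_n(\vartheta)=\sum_{t\le n}y_t\mathbb I\{x_t'\vartheta\ge0\}$ over the unit sphere. Choose orthonormal coordinates $x=(v,w)$ with $v=x'\vartheta_0$, and let $\kappa(x)=E[y|x]$.

**Assumption S.** *The regressor $x$ has bounded support and a bounded density $p$. On the support, $v\kappa(x)\ge0$ and $|\kappa(x)|\le C|v|$. For some $c,v_0>0$ and some ball $W\subset\mathbb R^d$, we have $p\ge c$ and $|\kappa|\ge c|v|$ on $[-v_0,v_0]\times W$.*

These conditions follow from those in Section 4.1 of Seo and Otsu (2013). There $p$ and $\kappa$ are continuously differentiable, and $p\,\partial\kappa/\partial v$ is positive somewhere on $\{v=0\}$. It suffices to construct the process $(x_t,y_t)$. The errors $u_t$ can then be drawn independently from their conditional law given $(x_t,y_t)$, which does not change the mixing coefficients.

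We shrink $v_0$ so that $P\{|v|\le v_0\}\le1/8$ and $|\kappa|\le1/2$ for $|v|\le v_0$. We shrink $W$ so that $0<c_0\le\omega'w\le C_0$ on $W$ for some unit vector $\omega$.

Parametrize the hemisphere around $\vartheta_0$ by $\vartheta=(1,\theta)/\sqrt{1+|\theta|^2}$. Then $f_\theta(z)=y\,\mathbb I\{v+w'\theta\ge0\}$, and Assumption S makes this a counting class. The next lemma lets us work in these coordinates.

**Lemma 1.** *Under Assumptions D and S, with probability tending to one all maximizers of $S_n$ lie in this hemisphere and satisfy $|\theta|\le n^{-1/5}$.*

*Proof.* Write $\vartheta=(\vartheta_1,\vartheta_2)$. The expected loss of score per observation is $E[|\kappa|\,\mathbb I\{v\,x'\vartheta<0\}]$. Consider $w\in W$ and $|v|\le v_0$ with $v\,w'\vartheta_2\le0$.

If $\vartheta_1<0$, almost all such points have $v\,x'\vartheta<0$, so the loss is bounded away from zero. If $\vartheta_1\ge0$, those with $0<|v|<|w'\vartheta_2|$ do, so the loss is at least a constant times $|\vartheta_2|^2$. In both cases it is at least a constant times $|\vartheta-\vartheta_0|^2$.

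For $k$ independent observations, the centered sum over a bounded VC class has expected supremum at most $C\sqrt k$ (van der Vaart and Wellner, 1996, Section 2.14). Coupling each residue class modulo $q_n$ therefore gives $\sup|S_n-ES_n|=O_p(\sqrt{nq_n})$. So all maximizers lie within $O_p((\log n/n)^{1/4})$ of $\vartheta_0$. □

Our clusters are made of pairs of observations. Let $b^-<b^+$ be nonzero numbers of the same sign, and let $\epsilon=\pm1$. The *slab* $(w,b^-,b^+,\epsilon)$ is the pair
$$(v,w,y)=(-b^-,w,\epsilon),\qquad(v,w,y)=(-b^+,w,-\epsilon).$$
It contributes $\epsilon\,\mathbb I\{b^-\le w'\theta<b^+\}$ to $M_n(\theta)$, and we say that it contains the points $\theta$ where this is nonzero. For a family of cluster types made of slabs, let $\nu_\pm$ be the densities of $\bar P(dx,\,y=\pm1)$.

**Lemma 2.** *Let Assumption S hold. Suppose $\nu_\pm$ are supported in $[-v_0,v_0]\times W$ and satisfy*
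$$\nu_\pm\le p/4,\qquad|\nu_+-\nu_-|\le p|\kappa|. \tag{7}$$
*One can add a type of length two so that Lemma D applies and, with probability tending to one,*
$$M_n(\theta)=G_n(\theta)-D_n(\theta)\qquad\text{for all }|\theta|\le n^{-1/5}. \tag{8}$$
*Here $G_n$ is the sum of the contributions of the slabs in clusters starting in $[1,n]$. The term $D_n$ is nonnegative, and $E\sup_{|\theta|\le\delta}D_n(\theta)\le Cn\delta^2$ with $C$ depending only on $P$.*

*Proof.* The residual densities $p_\pm=p(1\pm\kappa)/2-\nu_\pm$ are nonnegative. Add the type $((x,1),(x,-1))$, with intensity density $\min\{p_+,p_-\}\mathbb I\{|v|\le v_0\}$ for $x$. These pairs contribute zero to $M_n$. All clustered observations have $|v|\le v_0$, so $\Lambda(0)\le1/8$.

By (7), $v(p_+-p_-)\ge0$ and $|p_+-p_-|\le2p|\kappa|\le C|v|$. Hence the singles with $|v|\le v_0$ have $y=\operatorname{sgn}v$, and their intensity density is at most $C|v|$. Let $D_n(\theta)$ count those that $\theta$ misclassifies. Misclassification requires $|v|\le C|\theta|$, which gives the moment bound. For large $n$ the other singles contribute nothing on the ball in (8).

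Only the clusters covering times $1$ and $n$ can be cut by the ends of the sample. Each is a finite tuple whose $v$-coordinates are almost surely nonzero, and its law does not depend on $n$. With probability tending to one, neither contains an $n^{-1/5}$-active observation. □

4.2. **Fastest rates.** We now match the lower bounds of Section 2.

**Theorem 2.** *Fix a marginal $P$ satisfying Assumption S, and consider strictly stationary processes with this marginal.*

- **(a):** *Some process satisfying Assumption D has $R_n=O_p(\log n/n)$, and none has $R_n=o_p(\log n/n)$. No process with $\beta_m^{1/m}\to0$ has $R_n=O_p(\log n/n)$.*
- **(b):** *Let $\alpha>1$, and consider the processes with $\beta_m=O(e^{-\gamma m^\alpha})$ for some $\gamma>0$. One of them has $R_n=O_p(n^{-1}\exp\{C(\log n)^{1-1/\alpha}\})$ for some $C$. For each of them, this bound fails when $C>0$ is small enough.*
- **(c):** *Some process with $\beta_{10}=0$ has $R_n=O_p(n^{-1/2})$. No process with $\beta_m=0$ for large $m$ has $R_n=O_p(n^{-a})$ with $a>1/2$.*

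*Proof.* The negative statements follow from Theorem 1. If $\beta_m^{1/m}\to0$, then $q_n=o(\log n)$, so the right side of (6) divided by $\log n$ tends to infinity. In (b) we have $q_n=O((\log n)^{1/\alpha})$, so the right side of (6) is eventually at least $\exp\{c'(\log n)^{1-1/\alpha}\}$ for some $c'>0$.

We construct the examples for (a) and (b) together, taking $\alpha=1$ in (a).

*Step 1: the clusters.* For a small $\chi\in(0,1)$ and all $j\ge j_0$, put
$$\lambda_j=\chi e^{-j^\alpha},\qquad\delta_j=je^{-j^\alpha},\qquad\eta_j=\delta_j^{\,j}.$$
Let $\varphi$ be a Lipschitz density on $\mathbb R$ supported in $[1,2]$. To form a type $j$ cluster, draw $\zeta$ from $\varphi$ and call $\tau=\delta_j\zeta\omega$ the *center*. Draw $w_1,\dots,w_j$ independently and uniformly from $W$, and take the $j$ slabs
$$(w_i,\ w_i'\tau-\eta_j,\ w_i'\tau+\eta_j,\ +1).$$
All of them contain $\tau$.

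Since $j\lambda_j=\chi\delta_j$, type $j$ contributes
$$\frac{\chi}{|W|\,\omega'w}\,\varphi\Big(\frac{-v\pm\eta_j}{\delta_j\,\omega'w}\Big)$$
to $\nu_\pm(v,w)$ for $w\in W$. For large $j_0$, both functions are supported where $c_0\delta_j/2\le-v\le3C_0\delta_j\le v_0$. They are at most $C\chi$, and on this support they differ by at most $C\chi\eta_j/\delta_j\le C\chi|v|$. The supports for different $j$ have bounded overlap, because $\delta_{j+1}\le\delta_j/2$. Thus (7) holds for small $\chi$.

Lemmas D and 2 now give a process with marginal $P$ and $\beta_m=O(e^{-(m/11)^\alpha})$. By Lemma 1 and (8), it suffices to study $G_n-D_n$ on the ball $|\theta|\le n^{-1/5}$.

*Step 2: peaks occur only near centers.* Call a cluster *relevant* if it starts in $[1,n]$ and one of its slabs meets this ball. Its type satisfies $\delta_j\le Cn^{-1/5}$. Hence $\eta_j\le\bar\eta_n$ for a deterministic $\bar\eta_n$ that tends to zero faster than every power of $1/n$.

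Within a bounded set of $k\times k$ matrices, those with $|\det|\le\varepsilon$ have Lebesgue measure at most $C\varepsilon^{1/k}$. Indeed, some row must lie within $\varepsilon^{1/k}$ of the span of the preceding rows. Using this fact and Lemma D(b), we show that three events have probability tending to one.

First, no $d+1$ slabs from distinct relevant clusters have a common point. At such a point $\theta$, their positively labeled regressors would satisfy $|x_i'(1,\theta)|\le2\bar\eta_n$, so $|\det(x_1,\dots,x_{d+1})|\le C\bar\eta_n$. Since $\nu_+$ is bounded, the expected number of such tuples is at most $Cn^{d+1}\bar\eta_n^{1/(d+1)}\to0$.

Second, in each relevant cluster any $d$ of the vectors $w_i$ have $|\det|>n^{-2d}$. The expected number of violations is at most $Cn\sum_j\lambda_jj^dn^{-2}\to0$. On this event, a point contained in $d$ slabs of one relevant cluster lies within $Cn^{2d}\bar\eta_n\le n^{-3}$ of its center.

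Third, the centers of distinct relevant clusters are more than $2n^{-3}$ apart. The centers have a bounded intensity density on the line through $\omega$, so the expected number of violations is at most $Cn^2n^{-3}\to0$.

On these events, a point $\theta$ of the ball lies in slabs of at most $d$ clusters. Each contributes at most $d-1$, except possibly a single cluster whose center is within $n^{-3}$ of $\theta$. Let $j(\theta)$ be the type of that cluster, or zero if there is none. Then
$$G_n(\theta)\le j(\theta)+d^2. \tag{9}$$

*Step 3: the highest peak.* Fix $K\ge1$, and let $J$ be the largest $j$ with $n\lambda_j\ge K$. Then $J\to\infty$, $J\le(\log n)^{1/\alpha}$ and $\delta_J=n^{-1+o(1)}$. By Lemma D(c), a type $J$ cluster starts in $[1,n]$ with probability at least $1-1/K-o(1)$. At its center $G_n\ge J$. Since $n\delta_J^2\to0$, with probability tending to one $D_n$ vanishes on $\{|\theta|\le2\delta_J\}$.

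On these events $\max M_n\ge J$. By (9), every maximizer has $j(\theta)\ge J-d^2$, so $R_n\le2\delta_{J-d^2}+n^{-3}$. Since $n\lambda_{J+1}<K$,
$$\delta_{J-d^2}\le\frac{KJ}{\chi n}\exp\{(J+1)^\alpha-(J-d^2)^\alpha\}\le\frac{KJ}{\chi n}\exp\{\alpha(d^2+1)(J+1)^{\alpha-1}\}.$$
As $K$ is arbitrary, this proves the upper bounds in (a) and (b).

*Step 4: finite range.* Apply Lemma 2 with no slabs. Then $\beta_{10}=0$ and $G_n=0$. With probability tending to one, the maximizers are the points of the ball where $D_n=0$, and these include $\theta=0$.

Choose linearly independent $w^1,\dots,w^d$ in the interior of $W$. Choose $c_1>0$ so that $\max_i|\theta'w^i|\ge2c_1|\theta|$ for all $\theta$, and so that the balls of radius $c_1$ around the $w^i$ lie in $W$. With probability tending to one there are at least $n/2$ singles. They are conditionally independent, with density at least $p|\kappa|$ on $[-v_0,v_0]\times W$.

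Hence, with probability at least $1-2de^{-cK^2}-o(1)$, for each $i$ and each sign there is a single with $|w-w^i|\le c_1$ and $0<\pm v\le K/\sqrt n$. If $\theta$ classifies all of these correctly, then $|\theta'w^i|\le K/\sqrt n+c_1|\theta|$ for every $i$. This gives $|\theta|\le K/(c_1\sqrt n)$. □

Part (a) shows that exponential mixing is a boundary case. It permits the rate $\log n/n$, and superexponential mixing does not.

4.3. **Limit laws.** Along subsequences there is much more freedom, however fast the process mixes. Let $\hat\theta_n$ be any measurable choice of maximizer, in the coordinates of Section 4.1.

**Theorem 3.** *Let $P$ satisfy Assumption S. Let $\bar\beta_m>0$ be arbitrary, and let $r_n>0$ satisfy $n^{1/3}=O(r_n)$ and $r_n=o(n)$. There is a process with marginal $P$, satisfying Assumption D and $\beta_m\le\bar\beta_m$ for all $m\ge10$, with the following property. For every probability law $\mu$ on $\mathbb R^d$ there is a subsequence along which $r_n\hat\theta_n\xrightarrow{d}\mu$, for every choice of $\hat\theta_n$.*

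*Proof.* We may assume $\bar\beta_m\le e^{-m}$. Let $w_0\neq0$ be the center of $W$. Choose laws $\mu_k$ such that every probability law is the weak limit of a subsequence of $(\mu_k)$, and such that $\mu_k$ is uniform on $N\ge k$ distinct points $s_1,\dots,s_N$ with $w_0's_i\ne0$. Stage $k$ of the construction will reproduce $\mu_k$ at a sample size $n=n_k$. We mostly omit the index $k$.

*Step 1: the clusters of stage $k$.* Choose $\rho\le1/k$ so that the balls of radius $\rho$ around the $s_i$ are disjoint. Choose a ball $W'\subset W$ on which every $|w's_i|$ is bounded away from zero.

For $\varepsilon>0$, let $\mathcal A\subset\mathbb R^N$ be the open set of vectors $\xi$ such that $\sum_i|\xi_i|<1/\varepsilon$ and the largest coordinate exceeds zero and all other coordinates by more than $\varepsilon$. Fix $\varepsilon$ so small that $\mathcal A$ has standard normal probability at least $1-2^{-N}-1/k$.

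Let $w$ and $\tilde\eta$ be independent and uniform on $W'$ and $[\eta,2\eta]$, and put
$$\psi_i(s)=P\{-\tilde\eta\le w'(s-s_i)<\tilde\eta\}.$$
Then $0\le\psi_i\le\psi_i(s_i)=1$. Fix $\eta$ so small that $|w's_i|\ge4\eta$ on $W'$, and that $\psi_i(s)\le\varepsilon^2/10$ whenever $|s-s_i|\ge\rho$.

A cluster of type $(k,i)$ consists of $Q$ slabs
$$\big(w,\ (w's_i-\tilde\eta)/r_n,\ (w's_i+\tilde\eta)/r_n,\ \epsilon\big),$$
with independent copies of $(w,\tilde\eta)$ and one common, independent, symmetric sign $\epsilon$. Its intensity is $\lambda=\chi/(Qr_n)$. By symmetry the stage contributes equally to $\nu_+$ and $\nu_-$, and this contribution is at most $N\chi/(\eta|W'|)$. Fix $\chi$ so that this bound is at most $2^{-k}c/4$, with $c$ from Assumption S. Then (7) holds for all stages together.

*Step 2: the choice of $Q$.* Let $\xi_i$ be $(n\lambda)^{-1/2}$ times the sum of the signs of the type $(k,i)$ clusters starting in $[1,n]$. The part $G_n^{(k)}$ of $G_n$ due to stage $k$ can be written as
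$$\frac{G_n^{(k)}(s/r_n)}{Q\sqrt{n\lambda}}=\sum_i\xi_i\psi_i(s)+\Delta(s).$$
Given the positions and signs, the slabs are independent. Apply the VC bound used in Lemma 1 to each type and sign, and apply Lemma 2 to $D_n$. This gives
$$E\sup_s|\Delta(s)|\le\frac{CN}{\sqrt Q},\qquad E\max_i\frac{D_n(s_i/r_n)}{Q\sqrt{n\lambda}}\le C\max_i|s_i|^2\sqrt{\frac{n}{r_n^3\chi Q}}. \tag{10}$$
Since $n/r_n^3$ is bounded, we can choose $Q=Q_k>Q_{k-1}$, with $Q_0=1$, so that both bounds are at most $\varepsilon/(10k)$ for every $n$.

*Step 3: the choice of $n$.* The total mass of the stage is $\Lambda_k=2NQ\lambda=2N\chi/r_n$. With $n_0=1$, take $n=n_k>n_{k-1}$ so large that
$$\Lambda_k\le2^{-k}\min\Big\{\frac1{n_{k-1}},\ \frac1{36}\min_{m\le10Q_k}\bar\beta_m\Big\}. \tag{11}$$
We also require that all observations of the stage have $|v|\le v_0$, that $|s_i|/r_n\le n^{-1/5}$, and that no slab of an earlier stage can meet $\{|\theta|\le n^{-1/5}\}$. The last requirement can be met because the slabs of each stage avoid a fixed neighborhood of zero.

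Whatever the later stages are, provided they obey (11), Lemma D(c) gives
$$E\Big(\frac{T_{(k,i)}}{n\lambda}-1\Big)^2\le\frac1{n\lambda}+24\Big(\Lambda_k+\frac1n\Big).$$
The right side tends to zero as $n\to\infty$, because $r_n\to\infty$ and $r_n=o(n)$. The signs are independent given the counts. Hence $\xi$ converges to a standard normal vector, uniformly over the later choices. Our last requirement on $n_k$ is that $P\{\xi\in\mathcal A\}\ge1-2^{-N}-2/k$.

*Step 4: conclusion.* Apply Lemma 2 to all stages together. Lemma D(a) and (11) give $\beta_m\le\bar\beta_m$ for $m\ge10$.

At sample size $n_k$, earlier stages do not affect the ball in (8). By (11), a cluster of a later stage starts in the sample with probability at most $2^{-k}$. Thus, with probability tending to one as $k\to\infty$, the conclusion of Lemma 1 holds, (8) holds with $G_n=G_n^{(k)}$, $\xi\in\mathcal A$, and both random quantities in (10) are at most $\varepsilon/10$.

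Let $i^*$ index the largest coordinate of $\xi$. On this event the normalized criterion $M_n(s/r_n)/(Q\sqrt{n\lambda})$ is at least $\xi_{i^*}-3\varepsilon/10$ at $s=s_{i^*}$. Where $|s-s_{i^*}|\ge\rho$ and $|s|/r_n\le n^{-1/5}$, it is at most
$$\max\{0,\max_{i\ne i^*}\xi_i\}+2\varepsilon/10<\xi_{i^*}-8\varepsilon/10.$$
So every maximizer satisfies $|r_n\hat\theta_n-s_{i^*}|<1/k$. By symmetry, $i^*$ is uniform given $\xi\in\mathcal A$. The Prokhorov distance between the law of $r_{n_k}\hat\theta_{n_k}$ and $\mu_k$ therefore tends to zero. □

For $r_n=n^{1/3}$, the sequence in Theorem 3 is not tight. Lemma M of Seo and Otsu (2013) implies tightness, so it cannot hold under Assumption D alone. Its proof uses the constant $\sup_{0<x\le1}x^{-1}\int_0^x\beta^{-1}(u)\,du$, which is finite only if $\beta_m$ vanishes for large $m$.

Theorem 2(c) shows that the limit law for independent data can fail even under finite-range dependence. The step that fails is the bound $n^{-2/3}\beta_m$ on the dependence between local increments in their Section 4.1. Their Theorem 1 carries an additional Lindeberg-type hypothesis, and we make no claim against it.

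Our examples are built around $\vartheta_0$ and have singular bivariate laws. They describe what conditions on the marginal and the mixing rate allow, and they show that recovering the Kim–Pollard limit requires a separate restriction on clustering near the discontinuity. We have not treated criteria with estimated nuisance parameters, such as least median of squares, or criteria with kernel weights.
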